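\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algname}{\textnormal{\textsc{Dec-Relay}}}
\newcommand{\repair}{\textnormal{\textsc{Repair}}}
\newcommand{\cascade}{\textnormal{\textsc{Cascade}}}

\title{Dec-Relay: Minimax Regret for Decentralized Online\\ Upper-Linearizable Optimization under Separation Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
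\maketitle

\begin{abstract}
We determine the dimension-free minimax regret of decentralized online upper-linearizable optimization when the action set is available through a separation oracle. For $N$ agents, spectral gap $\delta$ and asphericity $\kappa$, the best previous bound is $O(\kappa\log N\sqrt{T/\delta})$, with $O(T\log(\kappa T))$ oracle calls per agent. Our algorithm, \algname, has regret $O((\kappa+\sqrt D)\sqrt T)$, where $D=O(\log N/\sqrt\delta)$ is the network diameter. It uses at most $\lceil T/N\rceil$ calls per agent and needs neither Lipschitz payoffs nor a full-dimensional set. More generally, with $C$ communication rounds and arbitrary oracle budgets, its regret against comparators of unknown normalized path length $P$ is
$O\bigl(T\min\{1,\sqrt{(1+P)(D/C+\kappa^2/H)}\}\bigr)$,
where $H$ is the largest number of calls that can be made in sequence along a walk in the network. For $\kappa\ge2$ we prove a matching lower bound for randomized algorithms, on every network and for all budgets and path lengths, with no logarithmic gap.
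\end{abstract}

\section{Introduction}

Agents that learn together over a network lack two kinds of information. Each sees only its own share of the payoff, and each may know the common action set only through an oracle. For diminishing-return (DR) submodular payoffs, and for the wider upper-linearizable class of \citet{pa24}, the existing guarantee under a separation oracle (SO) multiplies these two costs. We show that they add, and that the oracle work can be divided among the agents.

\paragraph{Problem Setting and Metric.}
There are $N\ge2$ agents on a connected graph of diameter $D$ and a convex action set $\K$. An oblivious adversary assigns a payoff $f_{t,j}$ to agent $j$ in round $t\in[T]$. Every agent is scored on the average $\mathsf F_t:=\frac1N\sum_jf_{t,j}$. For an interval $I\subseteq[T]$ and a fixed sequence $u=(u_t)$ in $\K$, the $\alpha$-regret of agent $a$, who plays $x_{a,t}$, and the path length of $u$ are
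\[
\mathfrak R^a_\alpha(I;u):=\mathbb E\sum_{t\in I}\bigl[\alpha\mathsf F_t(u_t)-\mathsf F_t(x_{a,t})\bigr],
\qquad
P_I(u):=\sum_{t:\ t,t+1\in I}\|u_{t+1}-u_t\|.
\]
Static regret is the case $I=[T]$ with constant $u$. Moving comparators give dynamic regret, and subintervals give adaptive regret.

\begin{table}[t]
\centering\small
\caption{Static per-agent $\alpha$-regret with at most $T$ communication rounds, up to constant, radius and Lipschitz factors. Here $\delta$ is the spectral gap, $\kappa$ is the ratio of the outer and inner radii of $\K$, and $\sqrt D=O(\delta^{-1/4}\sqrt{\log N})$. The first two rows concern DR-submodular payoffs.}
\label{tab:comparison}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Oracle & Regret & Calls per agent\\
\midrule
\citet{wan26} & Projection & $\delta^{-1/4}\sqrt{T\log N}$ & $O(T)$\\
\citet{wan26} & Linear optimization & $T^{3/4}+\delta^{-1/4}\sqrt{T\log N}$ & $O(T)$\\
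\citet{lpa26} & Separation & $\kappa\,\delta^{-1/2}(\log N)\sqrt T$ & $O(T\log(\kappa T))$\\
\midrule
Corollary~\ref{cor:uniform}(a) & Separation & $(\kappa+\sqrt D)\sqrt T$ & $\lceil T/N\rceil$\\
Corollary~\ref{cor:uniform}(b) & Separation & $\sqrt{DT}$ & $\lceil\kappa^2T/(ND)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
The closest result is the main theorem of \citet{lpa26}, whose algorithm Dec-BFTRL combines gauge projections with gossip on dual states (Table~\ref{tab:comparison}). That paper gives no lower bound, and lists lower-dimensional sets, dynamic regret and adaptive regret as open. With Euclidean projections, \citet{wan24} obtain the nearly optimal network factor $\delta^{-1/4}\sqrt{\log N}$ for convex losses, together with communication lower bounds on a specific topology. \citet{wan26} transfer the upper bound to DR-submodular payoffs. Paying for the diameter by aggregating at a root is familiar from offline optimization \citep{scaman17}.

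For one learner, $O(\kappa\sqrt T)$ regret under separation access is due to \citet{mhammedi22} and \citet{gk22}, and \citet{mhammedi25} proves the dimension-dependent bound $\widetilde O(\sqrt{dT}+\kappa d)$. For one learner with a linear optimization oracle, the dimension-free tradeoff between regret and calls was settled by \citet{aggarwal26} and \citet{weibel26}. We follow the former in imposing both a per-round and a total budget. These results leave the following question.
\begin{center}
\emph{Given a network and its communication and separation budgets,\\ what is the smallest regret that all agents can guarantee?}
\end{center}

\paragraph{Contributions.}
The answer depends on one quantity, $\Lambda=T(D/C+\kappa^2/H)$. Here $C$ is the number of communication rounds and $H$ is the relay value of Definition~\ref{def:relay}. Theorem~\ref{thm:main} gives static regret $O(\sqrt{T\Lambda})$, and the same run satisfies a dynamic bound on every interval. Theorem~\ref{thm:lower} shows that the full-horizon bound is optimal in high dimension for every network, budget and path length. If each agent has $B$ calls per round and $Q$ in total, then $H=\Theta(\min\{BT,NQ,CQ\})$. Thus agents can pool their total budgets, while simultaneous calls do not improve the worst-case rate. We also remove the payoff-stability assumption of \citet{lpa26} and their need for a known interior point.

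\paragraph{Technical Novelties.}
\begin{enumerate}
\item \textbf{A reduction to the ball with no $\kappa$ in the gradients.}
We use the infeasible projection of \citet{gk22}, in the affine-hull form of \citet{pa24}, with a surrogate in the style of \citet{co18}. The new step is to make the projection accuracy proportional to the distance from the previous feasible point. Every projection then takes $O(\kappa^2)$ calls in the worst case, and the errors telescope into the movement of the base learner. One projection therefore serves all time scales. The base learner is a variant of known multiscale combiners with switching cost \citep{dm19,zhang22}.
\item \textbf{A projection that travels.}
The state of the projection is one vector, so a mixing step can hand it to a neighbor. We cut an optimal walk into legs and spend one leg on each update.
\item \textbf{A lower bound in terms of walks.}
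We adapt the hidden-direction technique of parallel optimization \citep{nemirovski94,woodworth18} to separation oracles and to agents that decide adaptively when to spend their budgets. As in \citet{aggarwal26}, each phase reveals a fresh direction. We show that the calls responsible for progress in different phases can be joined into a single walk.
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

Norms are Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. For $\K\subseteq\mathbb R^d$ let $\mathcal L:=\operatorname{span}(\K-\K)$, and let $\Ball$ be the closed unit ball of $\mathcal L$. Write $\operatorname{dir}(x):=x/\|x\|$, with $\operatorname{dir}(0):=0$. Outside the abstract and the Introduction, $O$, $\Omega$ and $\Theta$ hide only absolute constants, which we have not optimized.

\subsection{Definitions}

\paragraph{Separation access.}
A call to the SO at $x$ accepts if $x\in\K$. Otherwise it rejects and returns a vector $s$ such that $\ip{s}{x-z}>0$ for all $z\in\K$.

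\begin{definition}[Upper-linearizable class; \citealp{pa24}]\label{def:ul}
A class $\mathcal F$ is $(\alpha,\beta)$-upper-linearizable, with $\alpha\in(0,1]$ and $\beta>0$, if there are maps $h:\K\to\K$ and $\mathfrak g:\mathcal F\times\K\to\mathbb R^d$ satisfying
\[
\alpha f(y)-f(h(w))\le\beta\ip{\mathfrak g(f,w)}{y-w}\qquad(f\in\mathcal F,\ w,y\in\K).
\]
\end{definition}

\paragraph{Online Protocol.}
Agent $a$ has integer budgets $B_a,Q_a\ge0$, and at least one agent has both positive. The algorithm fixes a deterministic set of at most $C$ communication rounds in advance, where $1\le C\le T$. In round $t$:
\begin{enumerate}
\item Each agent $a$ chooses $w_{a,t}\in\K$, plays $x_{a,t}=h(w_{a,t})$, and receives feedback $q_{a,t}$.
\item Agent $a$ makes up to $B_a$ SO calls in sequence. Calls beyond its first $Q_a$ in the game are not executed.
\item In a communication round, one \emph{mixing step} follows. Each agent $j$ submits a vector $\theta_j\in\mathbb R^d$, and agent $a$ receives $\sum_jW_{aj}\theta_j$.
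\end{enumerate}
Dec-BFTRL fits this protocol with $C=T$, $B_a=O(\log(2\kappa T))$ and $Q_a=B_aT$, once its gauge computation and its exchange are assigned to the preceding round.

\begin{definition}[Relay value]\label{def:relay}
A \emph{relay} of duration $T'$ is a sequence $(a_t,k_t)_{t\le T'}$ of agents and integers. Consecutive agents are equal or adjacent, $0\le k_t\le B_{a_t}$, and $\sum_{t:a_t=a}k_t\le Q_a$ for every $a$. A \emph{move} is a transition with $a_{t+1}\ne a_t$. The \emph{value} of the relay is its number of calls, $\sum_tk_t$. A relay is \emph{admissible} if it has duration at most $T$ and at most $C$ moves. Let $H\ge1$ be the largest value of an admissible relay.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Geometry]\label{ass:geometry}
The set $\K$ is compact and convex. The agents know $\mathcal L$, a point $x_0\in\K$, and radii $0<r\le R$ such that $x_c+r\Ball\subseteq\K\subseteq x_0+R\Ball$ for some $x_c$, which need not be known. Put $\kappa:=R/r$.
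\end{assumption}

\begin{assumption}[Network]\label{ass:network}
The known matrix $W$ is symmetric, nonnegative and doubly stochastic. Distinct agents $a,j$ are adjacent when $W_{aj}>0$. This graph is connected and has diameter $D$.
\end{assumption}

\begin{assumption}[Feedback]\label{ass:feedback}
All payoffs lie in one class satisfying Definition~\ref{def:ul}. Given the history $\mathcal H_t$ up to and including the choice of all $w_{j,t}$, we have $\mathbb E[q_{a,t}\mid\mathcal H_t]=\mathfrak g(f_{t,a},w_{a,t})$ and $\|q_{a,t}\|\le G$.
\end{assumption}

The assumptions of \citet{lpa26} imply these. They further require $\mathcal L=\mathbb R^d$, $x_c=x_0$, a positive gap $\delta:=1-\|W-\mathbf 1\mathbf 1^\top/N\|_2$, and that every $f_{t,j}\circ h$ be $L_\phi$-Lipschitz.

\section{Decentralized Learning with a Relayed Projection (Dec-Relay)}

\subsection{Main Algorithm}

In the algorithm and in all proofs, we translate and rescale so that $x_0=0$ and $R=G=1$. Then $\K\subseteq\Ball$ and $r=1/\kappa$. Set
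\begin{equation}\label{eq:parameters}
n:=\lceil100\kappa^2\rceil,\qquad M:=\Bigl\lfloor\tfrac18\min\{C/D,\ H/n\}\Bigr\rfloor.
\end{equation}
If $M=0$, all agents use $w_{a,t}=0$ throughout. Otherwise split $[T]$ into consecutive blocks $I_1,\dots,I_M$, each of length $\lfloor T/M\rfloor$ or $L:=\lceil T/M\rceil$, and define
\[
\bar q_t:=\frac1N\sum_{j=1}^N\Pi_{\mathcal L}q_{j,t},\qquad g_b:=\frac1L\sum_{t\in I_b}\bar q_t\in\Ball .
\]
One agent, the root, runs a learner on $\Ball$ called \cascade. The subroutine \repair{} turns its outputs into feasible points.

\begin{algorithm}[ht]
\caption{\algname}\label{alg:main}
\begin{algorithmic}[1]
\STATE Fix a root and the $M$ legs given by Lemma~\ref{lem:schedule}. Set $y_1=w_1=v_1=0$.
\FOR{$b=1,\dots,M$}
\STATE Every agent uses $w_{a,t}=w_b$ for all $t\in I_b$ and accumulates its feedback.
\STATE If $b<M$, the next four steps run in order during $I_b$.
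\STATE \quad If $b\ge2$, the root collects $g_{b-1}$ and passes $\widetilde g_{b-1}:=(g_{b-1}-4v_{b-1})/5$ to \cascade.
\STATE \quad The root broadcasts $y_{b+1}:=z_b$, the current output of \cascade.
\STATE \quad The agents on leg $b$ compute $w_{b+1}:=\repair(y_{b+1},w_b)$.
\STATE \quad The last of them broadcasts $w_{b+1}$. The root sets $v_{b+1}:=\operatorname{dir}(y_{b+1}-w_{b+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Repair.}
On input $y\in\Ball$ and $w^-\in\K$, set $\sigma:=\|y-w^-\|/(8\kappa)$ and $x:=y$. Repeat the following $n$ times: call the SO at $x$, and if it rejects with normal $s$, replace $x$ by $x-\sigma\operatorname{dir}(\Pi_{\mathcal L}s)$. Return the final $x$.

\paragraph{Communication.}
Collection and broadcast use mixing steps only (Lemma~\ref{lem:mixing}). A \emph{leg} is a short relay with $n$ calls, which specifies who performs each iteration of \repair. All agents know $y_{b+1}$ and $w_b$, and hence $\sigma$. Only the current $x$ has to be passed along the leg.

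\paragraph{Cascade update.}
For $0\le i\le i_{\max}:=\lfloor\frac12\log_2M\rfloor$, put $\eta_i:=2^i/(35\sqrt M)$ and $\pi_i:=4^{-i}$. Level $i$ keeps a point $x_b^i\in\Ball$ and a weight $p_b^i\in[0,1]$, both zero at $b=1$. The output is $z_b:=z_b^{i_{\max}}$, where
\[
z_b^{-1}:=0,\qquad z_b^i:=(1-p_b^i)z_b^{i-1}+p_b^ix_b^i .
\]
On receiving $\widetilde g_b\in\Ball$, level $i$ computes $\omega_b^i:=\ip{\widetilde g_b}{x_b^i-z_b^{i-1}}$ and sets
\begin{equation}\label{eq:cascade}
x_{b+1}^i:=\Pi_{\Ball}(x_b^i+\eta_i\widetilde g_b),\qquad
p_{b+1}^i:=\Pi_{[0,1]}\Bigl((p_b^i+\pi_i)\,e^{\eta_i(\omega_b^i-35\eta_i)}-\pi_i\Bigr).
\end{equation}
This costs the root $O(d\log T)$ operations per block. An iteration of \repair{} costs $O(d)$ operations, apart from the SO and $\Pi_{\mathcal L}$.

\subsection{Main Guarantee}

Define
\[
\Lambda:=T\Bigl(\frac DC+\frac{\kappa^2}{H}\Bigr).
\]

\begin{theorem}[Regret of \algname]\label{thm:main}
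Under Assumptions~\ref{ass:geometry}--\ref{ass:feedback}, \algname{} uses only feasible points and respects all budgets. For every agent $a$, interval $I\subseteq[T]$ and comparator sequence $u$,
\[
\mathfrak R_\alpha^a(I;u)=O\!\left(\beta GR\min\left\{|I|,\ \sqrt{|I|\,\Lambda\Bigl(1+\frac{P_I(u)}R+\ln\frac T{|I|}\Bigr)}\right\}\right).
\]
The algorithm does not depend on $I$ or $u$. If it is built from any admissible relay of positive value, the bound holds with that value in place of $H$.
\end{theorem}

The logarithm vanishes for $I=[T]$, and the resulting bound is optimal.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix any $W$, $T$, budgets, $\alpha,\beta,G,R$, $\kappa\ge2$ and $P\ge0$. In every sufficiently large dimension, the following holds for each randomized algorithm that keeps all $w_{a,t}\in\K$ almost surely. There are an instance satisfying Assumptions~\ref{ass:geometry}--\ref{ass:feedback}, an agent $a$ and a sequence $u$ with $P_{[T]}(u)\le P$ such that
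\[
\mathfrak R_\alpha^a([T];u)=\Omega\Bigl(\beta GR\min\bigl\{T,\sqrt{T\Lambda(1+P/R)}\bigr\}\Bigr).
\]
The instance has $\mathcal L=\mathbb R^d$, $x_c=x_0$, linear payoffs and noiseless feedback. The bound holds even if the agents know $P$, share randomness, and send arbitrary messages to their neighbors in communication rounds.
\end{theorem}

\begin{corollary}[Uniform budgets]\label{cor:uniform}
Let $B_a=B$ and $Q_a=Q$ for all $a$. For $\kappa\ge2$, the dimension-free minimax regret of the worst agent against path length $P$ is
\[
\Theta\!\left(\beta GRT\min\left\{1,\sqrt{\Bigl(1+\frac PR\Bigr)\Bigl(\frac DC+\frac{\kappa^2}{\min\{BT,NQ,CQ\}}\Bigr)}\right\}\right).
\]
For $C=T$ and every $\kappa\ge1$, \algname{} has static regret
\begin{enumerate}
\item[(a)] $O(\beta GR(\kappa+\sqrt D)\sqrt T)$ with $B=1$ and $Q=\lceil T/N\rceil$, making at most one SO call per round in the whole network;
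\item[(b)] $O(\beta GR\sqrt{DT})$ with $B=\lceil\kappa^2/D\rceil$ and $Q=\lceil\kappa^2T/(ND)\rceil$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison]
The bound of \citet{lpa26} is
\[
O\Bigl(\beta\log T+\kappa R\bigl(\beta G+L_\phi\log N\bigr)\sqrt{T/\delta}\Bigr).
\]
By Lemma~\ref{lem:uniform}, part (a) is $O(\beta GR(\kappa+\delta^{-1/4}\sqrt{\log N})\sqrt T)$. This is of no larger order whenever $L_\phi\ge\beta G$, which holds in all four of their applications. On a cycle with $\delta=\Theta(N^{-2})$, the coefficient of $\beta GR\sqrt T$ falls from order at least $\kappa N$ to order $\kappa+\sqrt N$. At the same time, the calls per agent fall by a factor of order $N\log(\kappa T)$ when $T\ge N$. Part (b) matches or improves the projection-based rate of \citet{wan26}. For small $d$, Appendix~\ref{app:lowdim} gives a variant with static regret $O(\beta GR\sqrt{T(D+d\ln(2\kappa))})$, which has no analogue of the $\kappa d$ term of \citet{mhammedi25}.
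\end{remark}

\section{Analysis}

We state the lemmas here and then derive the theorems. The lemmas are proved in the appendices.

\subsection{Repair and Surrogate Gain}

\begin{lemma}[Repair]\label{lem:repair}
Let $y\in\Ball$, $w^-\in\K$, $w=\repair(y,w^-)$ and $v=\operatorname{dir}(y-w)$. Then $w\in\K$, $v\in\Ball$, and
\begin{equation}\label{eq:repair}
\ip{v}{y-u}\ge\tfrac12\|y-w\|-\tfrac14\|y-w^-\|\qquad\text{for all }u\in\K.
\end{equation}
\end{lemma}

By induction, $w_b\in\K$ and $\widetilde g_b\in\Ball$ for all $b$. For the analysis, define $\widetilde g_b$ for all $b\le M$ and continue \cascade{} up to $z_{M+1}$. For an interval $J\subseteq[M]$ and points $\widehat u_b$, put
\[
\operatorname{Reg}_J(\widehat u):=\sum_{b\in J}\bigl(\ip{\widetilde g_b}{\widehat u_b-z_b}+2\|z_{b+1}-z_b\|\bigr).
\]

\begin{lemma}[Reduction to the ball]\label{lem:reduction}
For every interval $J\subseteq[M]$ and all $\widehat u_b\in\K$,
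\[
\sum_{b\in J}\ip{g_b}{\widehat u_b-w_b}\le5\operatorname{Reg}_J(\widehat u)+16.
\]
\end{lemma}

\begin{lemma}[Regret and movement of \cascade]\label{lem:cascade}
For all $\widetilde g_1,\dots,\widetilde g_M\in\Ball$, every interval $J\subseteq[M]$ and all $\widehat u_b\in\Ball$,
\[
\operatorname{Reg}_J(\widehat u)\le740\sqrt{|J|\bigl(1+P_J(\widehat u)+\ln(M/|J|)\bigr)}.
\]
\end{lemma}

\subsection{Network Mixing and Relays}

\begin{lemma}[Exact operations by mixing]\label{lem:mixing}
One mixing step passes a vector between two specified adjacent agents. In $D$ mixing steps, a specified agent can broadcast a vector, or collect the sum of vectors held by all agents.
\end{lemma}

\begin{lemma}[Schedule]\label{lem:schedule}
If $M\ge1$, there are $M$ legs of $n$ calls each with which Algorithm~\ref{alg:main} finishes every update within its block, uses at most $C$ communication rounds, and respects all $B_a$ and $Q_a$. In each round, at most one agent calls the SO.
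\end{lemma}

\begin{lemma}[Size of $H$ and $D$]\label{lem:uniform}
For uniform budgets,
\[
\tfrac14\min\{BT,NQ,CQ\}\le H\le2\min\{BT,NQ,CQ\},
\]
and a depth-first traversal achieves the lower estimate. If $\delta>0$, then $D\le1+\ln(2N)/\sqrt{2\delta}$.
\end{lemma}

\subsection{Hard Instances}

Suppose $0\in\K$. Let $h(w):=\alpha w$, and for $\|g\|\le1$ let $f_g(x):=(\beta/\alpha)\ip gx$, with feedback $\mathfrak g(f_g,w):=g$. Definition~\ref{def:ul} then holds with equality. Hence $\mathfrak R^a_\alpha([T];u)$ equals $\beta$ times the \emph{linear regret} $\mathbb E\sum_t\ip{\bar q_t}{u_t-w_{a,t}}$. The next two lemmas apply to every algorithm allowed in Theorem~\ref{thm:lower}. Each asserts that there are an instance of this form, an agent, and a comparator with at most $m$ constant pieces that give the stated linear regret.

\begin{lemma}[Cost of communication]\label{lem:lb-network}
For every integer $m\ge1$, linear regret at least $\frac T5\min\{1,\sqrt{mD/C}\}$ can be forced.
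\end{lemma}

\begin{lemma}[Cost of separation]\label{lem:lb-oracle}
If $\kappa\ge2$, $mD\le C$ and $d$ is sufficiently large, linear regret at least $\frac T{512}\min\{1,\kappa\sqrt{m/H}\}$ can be forced.
\end{lemma}

\subsection{Proof of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility and the budgets follow from Lemmas~\ref{lem:repair} and~\ref{lem:schedule}.

\textbf{Network-aggregate regret.}
In round $t$, all agents use the same $\mathcal H_t$-measurable point, which we denote by $w(t)$. Apply Definition~\ref{def:ul} to each $f_{t,j}$ at this point and average over $j$. Assumption~\ref{ass:feedback} and $u_t-w(t)\in\mathcal L$ give
\[
\mathfrak R_\alpha^a(I;u)\le\beta\,\mathbb E[Y],\qquad Y:=\sum_{t\in I}\ip{\bar q_t}{u_t-w(t)}.
\]
Always $Y\le2|I|$. We bound $Y$ pathwise. Write $P:=P_I(u)$ and $S:=1+P+\ln(T/|I|)$.

\textbf{Linear surrogate regret.}
Suppose $M\ge1$. We claim that $Y=O(\sqrt{|I|LS})$. If $|I|\le4LS$, this follows from $Y\le2|I|$. Otherwise let $J$ index the blocks contained in $I$. They cover all but at most $2L$ rounds of $I$, and each has length between $L/2$ and $L$. Using also $ML\le2T$, we get
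\[
|I|/2\le|J|L\le2|I|,\qquad M/|J|\le4T/|I|.
\]
Let $\widehat u_b$ be the comparator in the first round of $I_b$. Then $P_J(\widehat u)\le P$, so $1+P_J(\widehat u)+\ln(M/|J|)\le3S$. The uncovered rounds contribute at most $4L$ to $Y$. Replacing $u_t$ by $\widehat u_b$ in the covered rounds changes $Y$ by at most $LP$. Lemmas~\ref{lem:reduction} and~\ref{lem:cascade} now give
\[
Y\le4L+LP+L\bigl(3700\sqrt{3|J|S}+16\bigr)\le20LS+3700\sqrt{6|I|LS}.
\]
Since $LS<|I|/4$, the claim follows.

\textbf{Parameter choices.}
We have $n\le101\kappa^2$. If $M\ge1$, then \eqref{eq:parameters} yields
\[
L\le2T/M\le32T\max\{D/C,n/H\}=O(\Lambda).
\]
If $M=0$, then $\max\{D/C,n/H\}>1/8$. Thus $\Lambda=\Omega(T)$ and $Y\le2|I|=O(\sqrt{|I|\Lambda})$. Undoing the normalization proves the bound. Neither this argument nor the proof of Lemma~\ref{lem:schedule} uses the maximality of $H$, which gives the last assertion.
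\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:uniform}]
Put $m:=1+\lfloor P/2\rfloor\ge(1+P)/3$. A sequence in $\Ball$ with at most $m$ constant pieces has path length at most $P$. If $mD>C$, Lemma~\ref{lem:lb-network} gives linear regret at least $T/5$. Otherwise Lemmas~\ref{lem:lb-network} and~\ref{lem:lb-oracle} both apply, and the larger of their bounds is at least
\[
\frac T{512}\min\left\{1,\sqrt{\frac m2\Bigl(\frac DC+\frac{\kappa^2}H\Bigr)}\right\}.
\]
This proves the theorem. The corollary follows from the two theorems and Lemmas~\ref{lem:schedule} and~\ref{lem:uniform}. In (a) we have $\Lambda\le D+4\kappa^2$, and in (b) we have $\Lambda\le5D$.
\end{proof}

\section{Conclusion, Limitations, and Future Works}

In high dimension, the network and the action set affect the minimax static and dynamic regret only through the sum $D/C+\kappa^2/H$. \algname{} attains this rate without knowing the path length. It also has an adaptive-regret guarantee, and it applies to lower-dimensional sets with known affine hull, such as matroid base polytopes.

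Unlike Dec-BFTRL, it gives the agents different roles, precomputed from $W$, and it relies on exact mixing. The lower bound concerns the worst agent, communication rounds fixed in advance, and dimension at least polynomial in the other parameters. It is a statement about upper-linearizable classes in general, played through their action maps, so a particular DR-submodular class may admit better rates. We do not know whether the term $\ln(T/|I|)$ on short intervals must multiply $\kappa^2$. Time-varying networks and bandit feedback are not treated.

\appendix

\section{Proof of Lemma~\ref{lem:repair}}

Let $\Delta:=\|y-w^-\|\le2$. If $\Delta=0$, then $w=y\in\K$ and the claim holds. Assume $\Delta>0$. For $u\in\K$ put $u':=(1-\Delta/8)u+(\Delta/8)x_c$. Convexity and $r=1/\kappa$ give
\[
u'+\sigma\Ball\subseteq\K,\qquad\|u'-u\|\le\Delta/4.
\]
All iterates lie in $\mathcal L$. Suppose $x$ is rejected with normal $s$. Since $x-z\in\mathcal L$ for $z\in\K$, the vector $\widehat s:=\operatorname{dir}(\Pi_{\mathcal L}s)$ is a unit vector that also separates $x$ strictly from $\K$. Testing it on $u'+\sigma\widehat s\in\K$ gives $\ip{\widehat s}{x-u'}>\sigma$. Therefore
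\begin{equation}\label{eq:fejer}
\|x-\sigma\widehat s-u'\|^2\le\|x-u'\|^2-\sigma^2 .
\end{equation}
For $u=w^-$ we have $\|y-u'\|\le5\Delta/4$. However long the iteration is continued, it can thus meet at most $(5\Delta/4)^2/\sigma^2=100\kappa^2\le n$ rejections. An accepted point never moves again, so the point reached after $n$ iterations lies in $\K$.

For general $u$, \eqref{eq:fejer} gives $\|w-u'\|\le\|y-u'\|$. Expanding the squares yields $\ip{y-w}{y-u'}\ge\frac12\|y-w\|^2$. Hence $\ip v{y-u'}\ge\frac12\|y-w\|$, which also holds when $y=w$. Replacing $u'$ by $u$ loses at most $\Delta/4$. \qed

\section{Proof of Lemma~\ref{lem:reduction}}

Put $y_0=w_0=z_0=z_{-1}=0$ and $e_b:=\|y_b-w_b\|\le2$. Then $y_b=z_{b-1}$ for $0\le b\le M$. Inequality \eqref{eq:repair} holds for $(y,w^-,w,v)=(y_b,w_{b-1},w_b,v_b)$, trivially so for $b=1$. Since $5\widetilde g_b=g_b-4v_b$,
\begin{align*}
5\ip{\widetilde g_b}{\widehat u_b-y_b}
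&=\ip{g_b}{\widehat u_b-w_b}+\ip{g_b}{w_b-y_b}+4\ip{v_b}{y_b-\widehat u_b}\\
&\ge\ip{g_b}{\widehat u_b-w_b}-e_b+2e_b-\|y_b-w_{b-1}\|\\
&\ge\ip{g_b}{\widehat u_b-w_b}+e_b-e_{b-1}-\|y_b-y_{b-1}\|.
\end{align*}
With $\mu_b:=\|z_{b+1}-z_b\|\le2$, this implies
\[
\ip{g_b}{\widehat u_b-w_b}\le5\ip{\widetilde g_b}{\widehat u_b-z_b}+5\mu_{b-1}+\mu_{b-2}+e_{b-1}-e_b .
\]
Sum over $J$. The last two terms telescope to at most $2$. Shifting indices gives $\sum_{b\in J}(5\mu_{b-1}+\mu_{b-2})\le6\sum_{b\in J}\mu_b+14$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:cascade}}

Write $\ell:=|J|$, $P:=P_J(\widehat u)$ and $S:=1+P+\ln(M/\ell)$. All points produced by \cascade{} lie in $\Ball$, so $\operatorname{Reg}_J\le6\ell$. We may therefore assume $S\le\ell$. Put $\widehat p_b^{\,i}:=p_b^i+\pi_i\in[\pi_i,1+\pi_i]$. Since $\eta_i\le1/35$, we have $|\omega_b^i-35\eta_i|\le3$. We use $e^x-1\le x+x^2$ and $|e^x-1|\le2|x|$ for $|x|\le1$.

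\paragraph{Movement.}
By \eqref{eq:cascade}, $\|x_{b+1}^i-x_b^i\|\le\eta_i$ and $|p_{b+1}^i-p_b^i|\le6\eta_i\widehat p_b^{\,i}$. In the identity
\[
z_{b+1}^i-z_b^i=(1-p_b^i)(z_{b+1}^{i-1}-z_b^{i-1})+p_b^i(x_{b+1}^i-x_b^i)+(p_{b+1}^i-p_b^i)(x_{b+1}^i-z_{b+1}^{i-1}),
\]
the last two terms have total norm at most $13\eta_i\widehat p_b^{\,i}$. Induction over the levels gives
\begin{equation}\label{eq:movement}
2\|z_{b+1}-z_b\|\le26\sum_i\eta_i\widehat p_b^{\,i}.
\end{equation}

\paragraph{One weight.}
Fix a level and omit its index. For $p^*\in\{0,1\}$ let $\widehat p^*:=p^*+\pi$ and $\psi(x):=\widehat p^*\ln(\widehat p^*/x)-\widehat p^*+x\ge0$. This function decreases up to $\widehat p^*$ and increases afterwards, so clipping to $[\pi,1+\pi]$ cannot increase it. With $\gamma_b:=\omega_b-35\eta$,
\[
\psi(\widehat p_{b+1})-\psi(\widehat p_b)\le-\widehat p^*\eta\gamma_b+\widehat p_b(e^{\eta\gamma_b}-1)\le\eta\gamma_b(p_b-p^*)+9\eta^2\widehat p_b .
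\]
Sum over $J$, divide by $\eta$, and use $p^*-p_b=\widehat p^*-\widehat p_b$ to get
\begin{equation}\label{eq:weight}
\sum_{b\in J}\bigl[\omega_b(p^*-p_b)+26\eta\widehat p_b\bigr]\le\frac{\psi(\widehat p_{\min J})}\eta+35\eta\widehat p^*\ell .
\end{equation}
If $p^*=0$, then $\psi\le1$ on $[\pi,1+\pi]$. If $p^*=1$ at level $i$, then $\psi\le2\ln(2\cdot4^i)\le3(i+1)$ on that interval.

\paragraph{All levels.}
For any level $i$,
\begin{equation}\label{eq:levels}
\ip{\widetilde g_b}{\widehat u_b-z_b}=\ip{\widetilde g_b}{\widehat u_b-x_b^i}+\omega_b^i(1-p_b^i)-\sum_{j>i}\omega_b^jp_b^j .
\end{equation}
As in \citet{zinkevich03}, the first term on the right is at most
\[
\frac{\|x_b^i-\widehat u_b\|^2-\|x_{b+1}^i-\widehat u_b\|^2}{2\eta_i}+\frac{\eta_i}2.
\]
For $x\in\Ball$ the map $u\mapsto\|x-u\|^2$ is $4$-Lipschitz on $\Ball$, so these terms sum to at most $(2+2P)/\eta_i+\eta_i\ell/2$. Add \eqref{eq:movement} to \eqref{eq:levels} and sum over $J$. The remaining terms are bounded as follows.
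\begin{itemize}
\item Level $i$ contributes at most $3(i+1)/\eta_i+70\eta_i\ell$, by \eqref{eq:weight} with $p^*=1$.
\item Levels $j>i$ contribute at most $\sum_{j>i}(1/\eta_j+35\eta_j\pi_j\ell)\le1/\eta_i+35\eta_i\ell$, by \eqref{eq:weight} with $p^*=0$.
\item Levels $j<i$ contribute only movement, at most $52\ell\sum_{j<i}\eta_j\le52\eta_i\ell$.
\end{itemize}
Hence
\[
\operatorname{Reg}_J(\widehat u)\le\frac{6+2P+3i}{\eta_i}+158\eta_i\ell .
\]
Choose $i$ with $2^i\le\sqrt{SM/\ell}<2^{i+1}$. This is a valid level because $1\le SM/\ell\le M$. Then $i\le(\ln S+\ln(M/\ell))/(2\ln2)\le1.5S$, and $\frac1{70}\sqrt{S/\ell}\le\eta_i\le\frac1{35}\sqrt{S/\ell}$. The bound is at most $(10.5\cdot70+5)\sqrt{S\ell}=740\sqrt{S\ell}$. \qed

\section{Proofs of Lemmas~\ref{lem:mixing}, \ref{lem:schedule} and~\ref{lem:uniform}}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Agents that are not mentioned submit zero. To pass $x$ from $j$ to $a$, agent $j$ submits $x$, and $a$ divides what it receives by $W_{aj}$.

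Let $V_k$ be the set of agents at distance $k$ from the specified agent. For $k\ge1$ and $j\in V_k$, put $c_j:=\sum_{a\in V_{k-1}}W_{ja}>0$. To broadcast $x$, for $k=1,\dots,D$ the agents in $V_{k-1}$ submit $x$. Each $j\in V_k$ receives $c_jx$ and recovers $x$.

To collect a sum, for $k=D,\dots,1$ each $j\in V_k$ submits $x_j/c_j$, where $x_j$ is its current vector. Each agent in $V_{k-1}$ adds what it receives to its own vector. By symmetry of $W$, the total amount added is
\[
\sum_{a\in V_{k-1}}\sum_{j\in V_k}W_{aj}\frac{x_j}{c_j}=\sum_{j\in V_k}x_j .
\]
After the last step, the agent in $V_0$ holds the full sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Take an admissible relay of value $H$, list its calls in order, and form $M_0:=\lfloor H/n\rfloor\ge8M$ consecutive groups of $n$ calls. Each group defines a leg: the part of the relay from its first call to its last, keeping only the calls of that group. Different legs use disjoint sets of transitions between rounds. So at most $M_0/4$ legs have more than $4T/M_0$ transitions, and at most $M_0/4$ have more than $4C/M_0$ moves. Select $M$ of the other legs and assign one to each block, shifted in time. Each has at most $T/(2M)$ transitions and at most $C/(2M)$ moves. The calls come from one relay and none is used twice, so all $B_a$ and $Q_a$ are respected. Only the current agent of the leg makes calls.

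By Lemma~\ref{lem:mixing}, the collection and the two broadcasts take $3D$ rounds. Since $8MD\le C\le T$, an update takes at most $3D+1+T/(2M)\le T/M$ rounds. Its duration is an integer, so it fits in a block. The number of mixing steps is at most $3DM+C/2\le C$, and their times are fixed in advance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
An admissible relay lasts at most $T$ rounds and visits at most $\min\{N,C+1\}$ agents. This gives the upper estimate.

For the lower estimate, let $j:=\min\{N,\lceil C/4\rceil\}$. A depth-first traversal reaches $j$ distinct agents within $2(j-1)\le C/2$ moves. Follow it until it has done so. At each new agent, make as many calls per round as allowed until its $Q$ calls are spent. On a return visit, leave after one round. If this takes at most $T$ rounds, the value is $jQ\ge\min\{NQ,CQ/4\}$. Otherwise keep the first $T$ rounds. At most $T/2$ of them are followed by a move, and each of the others has $B$ calls. The value is then at least $BT/2$.

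The diameter estimate is the Chebyshev argument of \citet{cfm94}. If $\delta=1$, then $D=1$. Otherwise let $\rho:=1-\delta$ and $k:=1+\lfloor\ln(2N)/\sqrt{2\delta}\rfloor$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. From $\cosh\sqrt{2\delta}\le e^\delta\le1/\rho$ we get $\mathsf T_k(1/\rho)\ge\frac12e^{k\sqrt{2\delta}}>N$. The matrix $\mathsf T_k(W/\rho)/\mathsf T_k(1/\rho)$ thus differs from $\mathbf 1\mathbf 1^\top/N$ by less than $1/N$ in operator norm, so all its entries are positive. It is a polynomial of degree $k$ in $W$, and hence $D\le k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lb-network}}

We use the delayed-sign argument, as in \citet{wan24}. Let $\K$ be the unit ball of $\mathbb R^d$, let $e$ be a fixed unit vector, and put $k:=\lceil D/2\rceil$. Take two agents at distance $D$. Every agent is at distance at least $k$ from one of them. So one of the two, say $a$, has a set $V$ of at least $N/2$ agents at distance at least $k$.

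Cut $[T]$ after every $k$th communication round. This gives $E\le1+2C/D$ nonempty epochs, of lengths $T_1,\dots,T_E$. Draw independent uniform signs $\chi_1,\dots,\chi_E$. In epoch $i$, agents in $V$ receive the vector $\chi_ie$ and the others receive zero. Before any action in an epoch, at most $k-1$ communication rounds of that epoch have taken place. Thus $w_{a,t}$ is independent of the current sign, and $\mathbb E\ip{\bar q_t}{w_{a,t}}=0$.

Divide the epochs into at most $m$ consecutive groups, each of size at most $j:=\lceil E/m\rceil\le1+2C/(mD)$. On each group $\Gamma$, let the comparator be the better of $\pm e$. Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\mathbb E\Bigl|\sum_{i\in\Gamma}\chi_iT_i\Bigr|\ge\Bigl(\frac12\sum_{i\in\Gamma}T_i^2\Bigr)^{1/2}\ge\frac1{\sqrt{2j}}\sum_{i\in\Gamma}T_i .
\]
Averaged over the signs, the linear regret is at least $T/(2\sqrt{2j})$. Since $j\le3\max\{1,C/(mD)\}$ and $2\sqrt6<5$, some fixed choice of signs gives the claim. \qed

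\section{Proof of Lemma~\ref{lem:lb-oracle}}

\paragraph{The instance.}
Set
\[
k:=\lceil6H/m\rceil,\qquad A:=\kappa/2\ge1,\qquad\varepsilon:=\tfrac18\min\{1,\kappa/\sqrt k\},\qquad\zeta:=\frac{\varepsilon}{2A(2k+1)}.
\]
A \emph{slot} is an opportunity for an agent to choose a point $w_{a,t}$ or to make an SO call. There are $Z:=T\sum_a(1+B_a)$ slots. Put $d_0:=\lceil2\zeta^{-2}\ln(4Zm(k+1))\rceil$ and assume $d\ge m(k+1)d_0$.

For $s\in[m]$ and $0\le i\le k$, let $\xi_{s,i}$ have independent uniform entries $\pm d_0^{-1/2}$ on its own set of $d_0$ coordinates, and zeros elsewhere. These vectors are independent and orthonormal. Order the pairs $(s,i)$ lexicographically. Let $\K$ consist of the points $x$ in the unit ball that satisfy all the constraints
\[
(s,i):\qquad\ip{\xi_{s,0}-A\xi_{s,i}}{x}\le\vartheta_i:=\tfrac34+2iA\zeta\qquad(s\in[m],\ 1\le i\le k).
\]
Each normal has norm $\sqrt{1+A^2}\le\kappa/\sqrt2$, so $\K$ contains the ball of radius $1/\kappa$ about $0$. If $\|x\|>1$, the SO returns $x$. Otherwise it returns the normal of the first violated constraint, or accepts if there is none.

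Since $m\le C\le T$, we can split $[T]$ into $m$ phases, each of length at least $T/(2m)$. In phase $s$, all agents receive the vector $\xi_{s,0}$, and the comparator is a maximizer of $\ip{\xi_{s,0}}{\cdot}$ over $\K$. The regret of every round is then nonnegative. The point $(\frac34+\varepsilon)\xi_{s,0}+\frac\varepsilon A\sum_{i=1}^k\xi_{s,i}$ has squared norm at most $\frac{49}{64}+\frac4{64}$ and satisfies all constraints. Therefore
\begin{equation}\label{eq:optimum}
\max_{x\in\K}\ip{\xi_{s,0}}{x}\ge\tfrac34+\varepsilon .
\end{equation}

\paragraph{An auxiliary run.}
We run the algorithm with the same seed and modified SO answers. If its rules are undefined on some history, extend them arbitrarily. Each agent has a \emph{level} in $\{0,\dots,k\}$, reset to $0$ at the start of every phase. When an agent at level $\lambda$ makes a call in phase $s$, its level becomes $\lambda':=\min\{\lambda+1,k\}$. The answer is computed as above, but ignoring all constraints after $(s,\lambda')$. In a communication round, each agent's level becomes the maximum of its own and its neighbors' levels.

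This run has the following locality property. Fix the seed, and take two families of vectors that agree up to and including index $(s,\lambda)$. \emph{If at some moment of phase $s$ an agent has level at most $\lambda$ under one family, then it has the same level and the same history under the other.}

We prove this by induction over time. The two runs coincide before phase $s$, and the feedback $\xi_{s,0}$ is common to both. Whether and where an agent calls is determined by its history. A call that leaves its level at most $\lambda$ is answered from common vectors. If its level is at most $\lambda$ after a communication round, then it and all its neighbors had level at most $\lambda$ before that round. Their levels and messages therefore agree in the two runs. This completes the induction.

\paragraph{The auxiliary run is usually the true run.}
Fix a slot in phase $s$ and an index $(s',i)$, and let $\lambda$ be the agent's level just before the slot. Define $X$ to be the submitted point if the slot is used, the point has norm at most $1$, and $(s',i)$ comes after $(s,\lambda)$. Otherwise put $X:=0$.

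The vector $X$ is a function of the seed and the vectors preceding $\xi_{s',i}$. For $s'>s$, this holds because later phases have not yet influenced the run. For $s'=s$ and $i\ge1$, it is the locality property at $(s,i-1)$. In the remaining cases $X=0$. Hoeffding's inequality gives $\Pr(|\ip{\xi_{s',i}}X|>\zeta)\le2e^{-d_0\zeta^2/2}$. By a union bound, the event $\mathcal E$ that all these inner products have absolute value at most $\zeta$ has probability at least $1/2$.

On $\mathcal E$, every modified answer equals the true answer. To see this, consider a call at $x$ made from level $\lambda$ in phase $s$. The answers clearly agree if $\|x\|>1$ or if a constraint that is not ignored is violated. Otherwise we check that the ignored constraints hold. For $s'>s$, the left side of constraint $(s',i)$ is at most $(1+A)\zeta\le\frac34$. For $i>\lambda+1$, constraint $(s,\lambda+1)$ holds, so
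\[
\ip{\xi_{s,0}-A\xi_{s,i}}{x}\le\vartheta_{\lambda+1}+A\ip{\xi_{s,\lambda+1}-\xi_{s,i}}{x}\le\vartheta_{\lambda+1}+2A\zeta\le\vartheta_i .
\]
By induction over time, the auxiliary and true runs coincide on $\mathcal E$.

\paragraph{At most half of the phases are solved.}
Call a phase \emph{solved} if some agent reaches level $k$ in it. A level grows only by a call or by being copied from a neighbor. Tracing level $k$ backwards thus gives a relay inside the phase that consists of $k$ executed calls and moves only in communication rounds.

Suppose $m'$ phases are solved. Join their relays in order by shortest paths, making no calls on these paths. The calls are distinct executed calls, so the result is a relay of value $m'k$. It has duration at most $T+mD\le2T$ and at most $C+mD\le2C$ moves. Cutting it after round $T$ and at move $C+1$, where these exist, leaves at most three admissible relays. Hence $m'k\le3H$, and $m'\le m/2$.

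\paragraph{Regret.}
Fix any agent $a$. On $\mathcal E$, in an unsolved phase $s$, its level is below $k$, so $|\ip{\xi_{s,k}}{w_{a,t}}|\le\zeta$. Since $w_{a,t}$ satisfies constraint $(s,k)$,
\[
\ip{\xi_{s,0}}{w_{a,t}}\le\vartheta_k+A\zeta=\tfrac34+\tfrac\varepsilon2 .
\]
By \eqref{eq:optimum}, each such round has regret at least $\varepsilon/2$. Averaged over the vectors and the seed, the regret is at least
\[
\frac12\cdot\frac m2\cdot\frac T{2m}\cdot\frac\varepsilon2=\frac T{128}\min\{1,\kappa/\sqrt k\}\ge\frac T{512}\min\{1,\kappa\sqrt{m/H}\},
\]
where we used $k\le\max\{2,12H/m\}$ and $\kappa\ge2$. Some fixed family of vectors attains this bound. \qed

\section{A Variant for Small Dimension}\label{app:lowdim}

The analysis uses \repair{} only through its call count and the conclusion of Lemma~\ref{lem:repair}. The classical center-of-gravity method gives the same conclusion with fewer calls when $d\ln(2\kappa)\ll\kappa^2$, at a much higher arithmetic cost.

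\begin{proposition}
Suppose $C=T$, the root may make one SO call in every round, and local computation is unrestricted. Then a variant of \algname{} satisfies the bound of Theorem~\ref{thm:main} with $\Lambda$ replaced by $D+d\ln(2\kappa)$.
\end{proposition}

\begin{proof}
We construct $w\in\K$ and $v\in\Ball$ satisfying \eqref{eq:repair} with $n':=\lceil3d\ln(16\kappa)\rceil$ calls. The proof of Theorem~\ref{thm:main} then applies with this pair $(w,v)$, with $n'$ in place of $n$, and with the relay of value $T$ that stays at the root.

Let $\Delta:=\|y-w^-\|$. If $\Delta=0$, return $(y,0)$. Otherwise work in $\mathcal L$, of dimension $d'\le d$, and start with the body $E_0:=y+2\Delta\Ball$. In each of $n'$ steps, call the SO at the centroid $x$ of the current body. On rejection with normal $s$, intersect the body with $\{z:\ip s{z-x}\le0\}$. On acceptance, return $(y,0)$ if $x=y$, and otherwise intersect it with $\{z:\ip{x-y}{z-x}\le0\}$. A halfspace through the centroid keeps at most a fraction $1-1/e$ of the volume \citep{grunbaum60}. The final volume is therefore less than $(16\kappa)^{-d'}\operatorname{vol}(E_0)$.

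Let $\mathcal O\supseteq\K$ be the intersection of $\Ball$ with the rejection halfspaces, and put $p:=\Pi_{\mathcal O}(y)$, so that $\|y-p\|\le\Delta$. The ball $(1-\Delta/8)p+(\Delta/8)(x_c+r\Ball)$ lies in $\mathcal O$ and within distance $\Delta/4$ of $p$. It is thus contained in $E_0$, and its volume is $(16\kappa)^{-d'}\operatorname{vol}(E_0)$. Some point $z$ of it was discarded, necessarily at an accepted centroid $x$. This gives $\|x-y\|\le\|z-y\|\le\|y-p\|+\Delta/4$. Return the accepted centroid $w$ nearest to $y$, and $v:=\operatorname{dir}(y-p)$. For $u\in\K\subseteq\mathcal O$,
\[
\ip v{y-u}\ge\|y-p\|\ge\|y-w\|-\Delta/4 .\qedhere
\]
\end{proof}

\section{Applications to Up-Concave and DR-Submodular Maximization}

Let $\K\subseteq[0,1]^d$, and let the payoffs be nonnegative and differentiable on $[0,1]^d$. Suppose that unbiased stochastic gradients of norm at most $G$ can be queried in $\K$. The four classes below satisfy Definition~\ref{def:ul} with the listed parameters. For each, one gradient query and no SO call yield feedback satisfying Assumption~\ref{ass:feedback}. The first three rows are due to \citet{pa24} and the last to \citet{lu26b}. We use the class definitions and estimators as collected in the applications appendix of \citet{lpa26}.

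\begin{center}\small
\begin{tabular}{lccc}
\toprule
Class & $h(w)$ & $\alpha$ & $\beta$\\
\midrule
Monotone, $\gamma$-weakly up-concave, curvature $\le c$ & $w$ & $\frac{\gamma^2}{1+c\gamma^2}$ & $\frac{\gamma}{1+c\gamma^2}$\\[3pt]
Monotone, $\gamma$-weakly up-concave, $0\in\K$ & $w$ & $1-e^{-\gamma}$ & $\frac{1-e^{-\gamma}}\gamma$\\[3pt]
Up-concave, known $\underline x\in\K$ with $\|\underline x\|_\infty<1$ & $\frac{w+\underline x}2$ & $\frac{1-\|\underline x\|_\infty}4$ & $\frac38$\\[3pt]
DR-submodular, $\K$ down-closed & $\mathbf 1-e^{-w}$ & $1/e$ & $1-1/e$\\
\bottomrule
\end{tabular}
\end{center}

\begin{corollary}
For each of these classes, under Assumptions~\ref{ass:geometry} and~\ref{ass:network}, \algname{} guarantees
\[
\mathfrak R_\alpha^a([T];u)=O\Bigl(GR(\kappa+\sqrt D)\sqrt{T\bigl(1+P_{[T]}(u)/R\bigr)}\Bigr)
\]
for all $a$ and $u$, with at most $T$ mixing steps and at most $\lceil T/N\rceil$ SO calls per agent.
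\end{corollary}

\begin{proof}
In every row $\beta\le1$. Apply Theorem~\ref{thm:main} with the budgets of Corollary~\ref{cor:uniform}(a), for which $\Lambda\le D+4\kappa^2$.
\end{proof}

\end{document}
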